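# Sketching sparse scenes: the optimal number of beams for broadband array imaging

Claude

*Autonomous unpublished manuscript*

## I. Sparse array imaging and sketching

We determine, up to constant factors, how many beams a square broadband array needs to image a sparse far-field scene at a fixed, known range. A beam is a weighted sum of the element outputs. Its weights, the *aperture code*, are shared by all frequencies, so the acquisition is a sketch by a repeated block diagonal (RBD) matrix.

There are two known ways to save beams. Compressed sensing uses sparsity: at one frequency, $s$ scatterers in $m$ resolution cells require order $s\log(em/s)$ beams [3]. Srinivasa, Davenport and Romberg [1, 2] use bandwidth instead. They assume no sparsity, and they bound the number of Gaussian codes that preserve the row space of the imaging operator. Zhou and Dai [4] give conditioning bounds for wideband imaging with thinned arrays.

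The closest tool for combining the two savings is the restricted isometry theorem for RBD matrices of Eftekhari, Yap, Rozell and Wakin [5]. It depends on the block coherence of the worst atom. A scatterer at broadside looks the same at every frequency, so this coherence is maximal here, and their criterion asks for more than $s$ beams whatever the bandwidth.

We show that the two savings compound. Let the band have logarithmic width $\beta\le1$ and contain enough geometrically spaced frequencies. For $s\ge\beta^{-2}$, the number of beams needed for stable imaging of all $s$-sparse scenes is of order

$$\sqrt s/\beta .$$

This is sublinear in the sparsity, contains no logarithm, and does not depend on the size of the array. Random $\pm1$ codes attain it, and no codes of bounded gain do better. It is one regime of a law that is sharp in all four parameters: sparsity, bandwidth, array size and number of frequencies. For scenes on a pixel grid, $\ell_1$ minimization performs the recovery.

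The reason for the square root is geometric. As the frequency sweeps the band, a scatterer $r$ beamwidths from broadside crosses about $1+\beta r$ lobes of each beam. Most of any $s$ cells lie at distance at least of order $\sqrt s$ from broadside.

The main difficulty is to avoid the logarithms that accompany the usual chaos estimates [5, 6]. The outputs at different frequencies sample dilates of one function, as observed in [1]. We use this to replace the repeated block by independent blocks, and we then replace chaining by a backward induction.

## II. Problem formulation

Let $M\ge2$ be even and $m=M^2$. Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$, and write $|p|$ for the maximum norm in two dimensions. The letters $C,c$ denote positive absolute constants.

The array elements lie at $\mathcal D=M^{-1}\mathbb Z^2\cap[-\frac12,\frac12)^2$. The $k\ge1$ normalized frequencies are

$$\omega_i=\exp(-\beta i/k),\qquad 0\le i<k,\qquad 0<\beta\le1 .$$

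Directions are measured from broadside, in beamwidths at the highest frequency. The unambiguous field of view is $\Omega=[-M/2,M/2)^2$. It consists of $m$ *cells* $Q_q=q+[0,1)^2$, indexed by $q\in\mathbb Z^2\cap\Omega$.

A *scene* is a finite complex measure $x$ on $\Omega$, the same at every frequency. It *occupies* the cells with $|x|(Q_q)>0$, and its norm is given by $\|x\|^2=\sum_q|x|(Q_q)^2$. For point scatterers in distinct cells, this is the Euclidean norm of the amplitudes. With $\hat x(\xi)=\int\mathrm e(-\xi\cdot p)\,dx(p)$, the array outputs are

$$A_ix=\frac1M\big(\hat x(\omega_id)\big)_{d\in\mathcal D},\qquad Ax=\frac1{\sqrt k}(A_ix)_{0\le i<k}.\tag{1}$$

In particular $\|A\delta_p\|=1$. A set of $l$ codes is a matrix $\phi\in\mathbb C^{l\times m}$, and the coded outputs are

$$Yx=\Phi Ax,\qquad \Phi=\operatorname{diag}(\phi,\dots,\phi).\tag{2}$$

We call $\phi$ *random* if $\phi=G/\sqrt l$, where the entries of $G$ are independent and are either all standard real Gaussians or all uniform signs.

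A *grid scene* is a scene supported on $P=2\mathbb Z^2\cap\Omega$, a set of $m/4$ points. The full array is stable on grid scenes:

$$\|Ax\|^2\ge\|x\|^2/36.\tag{3}$$

To see this, recall that an $M$-row Vandermonde matrix whose nodes are $\delta$-separated modulo one has squared singular values at least $M-1/\delta$ [7]. In each coordinate our nodes are $2\omega_i/M$-separated. For $i\le k/4$ we have $1-1/(2\omega_i)>1/3$, so taking the tensor product gives $\|A_ix\|^2\ge\|x\|^2/9$. These $i$ make up at least a quarter of the frequencies.

## III. Main results

Set $\mu=\min(M,1/\beta)$ and

$$L=\frac sk\log\Big(1+\frac M{\sqrt s}\Big)+s\log\Big(1+\frac\mu{\sqrt s}\Big).\tag{4}$$

**Theorem 1.** *Let $1\le s\le m$ and $0<\epsilon\le1/2$. Let $T$ be the set of scenes with $\|x\|\le1$ that occupy at most $s$ cells. If $\phi$ is random and $l\ge C\epsilon^{-2}\log^2(1/\epsilon)\,L$, then*

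$$\mathbb E\sup_{x\in T}\Big|\|Yx\|^2-\|Ax\|^2\Big|\le\epsilon.\tag{5}$$

No grid or separation is assumed in Theorem 1. The converse holds for all codes, random or designed.

**Theorem 2.** *Let $2\le s\le m/4$, $\kappa\ge1$ and $\phi\in\mathbb C^{l\times m}$. Suppose that*

*(a) $\|Y\delta_p\|\le\kappa$ for every $p\in\Omega$;*

*(b) $\|Yx\|\ge\|x\|/\kappa$ for every grid scene with at most $s$ scatterers.*

*Then $l\ge cL/\log^2(2\kappa)$.*

Condition (a) limits the gain in each direction. Condition (b) is necessary for any decoder whose error is at most $\kappa$ times the norm of the noise. Indeed, zero data arise both from the zero scene and from $x$ with noise $-Yx$.

By (3), Markov's inequality and Theorem 1 with $\epsilon=10^{-3}$, any $l\ge CL$ random codes satisfy (a) and (b) with $\kappa=10$, with probability at least $0.9$. Thus the optimal number of beams is of order $L$.

When $k\ge\beta M$, the first term of (4) is at most the second, by Bernoulli's inequality. The law then has three regimes:

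| Bandwidth | Order of the optimal number of beams |
|---|---|
| $\beta\le1/M$ | $s\log(em/s)$ |
| $1/M\le\beta\le1/\sqrt s$ | $s\log\big(e/(\beta^2s)\big)$ |
| $1/\sqrt s\le\beta\le1$ | $\sqrt s/\beta$ |

When the first term dominates, $lk$ is of order $s\log(em/s)$. In that case, repeating one block requires no more scalar measurements, up to a constant, than a dense Gaussian matrix.

Theorem 1 follows from a bound that accounts for where the scatterers lie. Define the effective number of frequencies in cell $q$ by

$$k_q=\min(k,\,1+\beta|q|).$$

**Theorem 3.** *Let $\lambda_q\ge0$ be weights with $\sum_qk_q^{-1}e^{-k_q\lambda_q}\le\Lambda$. Let $T$ be the set of scenes with $\|x\|\le1$ whose set $S$ of occupied cells satisfies $|S|\le s$ and $\sum_{q\in S}\lambda_q\le\Lambda$. If $\phi$ is random, $s\ge1$, $0<\epsilon\le1/2$ and*

$$l\ge C\epsilon^{-2}\log^2(1/\epsilon)\big(\Lambda+\log^3(2s)+\log(2\mu)\big),$$

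*then (5) holds.*

**Corollary 1.** *Let $\phi$ be random. Given $y=Yx+n$, with $x$ a grid scene and $\|n\|\le\delta$, let $x^\sharp$ minimize $\sum_p\sqrt{\lambda_p}\,|x'_p|$ over grid scenes $x'$ with $\|Yx'-y\|\le\delta$. Each of the following holds with probability at least $0.9$, simultaneously for all $x$ and $n$.*

*(i) If the weights are a positive constant, $1\le s\le m$ and $l\ge CL$, then*

$$\|x^\sharp-x\|\le C\delta+Cs^{-1/2}\min_{|S|\le s}\|x_{S^c}\|_1 .$$

*(ii) Let $k\ge\beta M$, $b\ge1$, $\lambda_p=3k_p^{-1}\log(2+|p|)$ and $l\ge C(b\beta^{-1}\log^2M+\log^3M)$. Then $\|x^\sharp-x\|\le C\delta$ whenever $x$ has at most $br$ scatterers in $\{|p|\le r\}$ for every $r\ge1$.*

Part (ii) covers scenes made of finitely many line segments or convex arcs. At fixed bandwidth, such scenes can contain order $M$ scatterers and still need only polylogarithmically many beams.

The proofs use Gaussian concentration and the following standard facts [6, 8].

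- **Sudakov–Fernique.** Of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum.
- **Decoupling.** Let $\xi$ be a standard Gaussian or sign vector and $\xi'$ an independent copy. Over any family of real symmetric matrices $B$, $\mathbb E\sup_B|\xi^TB\xi-\operatorname{tr}B|\le C\,\mathbb E\sup_B|\xi^TB\xi'|$.
- **Dudley's bound.** If a process has increments with $\psi_1$ (subexponential) norm at most $d(z,z')$, its expected oscillation is at most $C\int_0^{\mathrm{diam}}\log(1+N(u))\,du$. Here $N(u)$ is the covering number for $d$.

## IV. From repeated blocks to distinct blocks

Fix a smooth $\rho\ge0$ with integral one, supported in $\{|u|\le1/100\}$. Then $|\hat\rho(\xi)|\ge1/2$ for $|\xi|\le4$. Define $\omega_i$ and $A_i$ by the same formulas for all integers $i$, and let $H=L^2([-M,M]^2)$. For $0\le j<k$ and $-2k\le n<2k$, put

$$R_jx=\int\rho(\cdot-\omega_jp)\,dx(p)\in H,\qquad U_nf=\frac1M\Big(\frac{\hat f(\omega_nd)}{\hat\rho(\omega_nd)}\Big)_{d\in\mathcal D}.$$

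Then

$$A_{n+j}=U_nR_j,\qquad\|R_jx\|\le C\|x\|,\qquad\|U_n\|\le C.\tag{6}$$

The identity holds because $\widehat{R_jx}(\xi)=\hat\rho(\xi)\hat x(\omega_j\xi)$. The first bound holds because the contributions of different cells have boundedly overlapping supports. For the second, the functions $\mathrm e(\omega_nd\cdot u)$ are orthogonal on every square of side $M/\omega_n$. Boundedly many such squares cover $[-M,M]^2$, and Bessel's inequality applies on each.

Let $K=4k$, and represent $\tau\in\mathbb Z_K$ in $[-2k,2k)$. Define

$$z_\tau(x)=\frac1k\sum_{j}\mathrm e(-\tau j/K)R_jx,\qquad\hat U_\tau=\frac1K\sum_n\mathrm e(-\tau n/K)U_n .$$

Averaging $A_i=U_{i-j}R_j$ over $j$ gives, for $-k<i<2k$,

$$A_ix=\sum_\tau\mathrm e(\tau i/K)\,\hat U_\tau z_\tau(x).\tag{7}$$

Parseval's identity gives

$$\sum_\tau\hat U_\tau\hat U_\tau^*\preceq CI,\qquad\|z(x)\|^2=\sum_\tau\|z_\tau(x)\|^2\le C\|x\|^2.\tag{8}$$

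For a set $Z\subset H^J$, define its *width*

$$w(Z)=\mathbb E\sup_{z\in Z}\Big(\sum_\tau|\langle z_\tau,g_\tau\rangle|^2\Big)^{1/2},$$

where the $g_\tau$ are independent standard complex Gaussian vectors. By separability, expected suprema may be computed over finite sets. We therefore project $H$ onto a finite-dimensional subspace containing the vectors involved, which increases none of the norms we estimate.

Let $\Gamma_\tau:H\to\mathbb C^l$ be independent standard complex Gaussian matrices. Write $\Gamma z=(\Gamma_\tau z_\tau)_\tau$, and let $\Gamma'$ be an independent copy. The next lemma rests on a blockwise form of Chevet's inequality [8]. Related comparisons for independent blocks appear in [9].

**Lemma 1.** *If $Z,Z'$ lie in the unit ball and have width at most $w$, then*

$$\mathbb E\sup_{z\in Z,\,z'\in Z'}|\langle\Gamma z,\Gamma'z'\rangle|\le C(w\sqrt l+w^2).$$

*Proof.* For unit vectors $u,u',v,v'$ and scalars $a,a'\ge0$,

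$$auv^*-a'u'v'^*=(au-a'u')v^*+(a'-a)u'v^*+u'(av-a'v')^*.$$

Since $|a-a'|\le\|au-a'u'\|$, the squared Frobenius norm of the left side is at most $5(\|au-a'u'\|^2+\|av-a'v'\|^2)$.

Let $h_\tau\in\mathbb C^l$ be independent standard complex Gaussian vectors, and write $|z|h=(\|z_\tau\|h_\tau)_\tau$. Apply the preceding inequality to $y_\tau z_\tau^*$ in each block. Sudakov–Fernique then compares $\operatorname{Re}\langle\Gamma z,y\rangle$ with

$$\sqrt5\,\operatorname{Re}\Big(\sum_\tau\|y_\tau\|\langle z_\tau,g_\tau\rangle+\langle|z|h,y\rangle\Big).$$

By Cauchy–Schwarz, for any bounded set of vectors $y$,

$$\mathbb E\sup_{z,y}\operatorname{Re}\langle\Gamma z,y\rangle\le\sqrt5\Big(w\sup_y\|y\|+\mathbb E\sup_{z,y}\operatorname{Re}\langle|z|h,y\rangle\Big).\tag{9}$$

Next, for independent standard complex Gaussian scalars $\gamma_\tau$,

$$\mathbb E\sup_z\Big(\sum_\tau\|z_\tau\|^2|\gamma_\tau|^2\Big)^{1/2}\le4w.\tag{10}$$

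To prove this, bound $|\gamma_\tau|$ by the sum of the positive and negative parts of its real and imaginary parts. Each of the four resulting terms has expectation $\mathbb E\sup\sum_\tau\sigma_\tau\|z_\tau\|\operatorname{Re}\gamma_\tau$, the supremum running over $z$ and over $\sigma\ge0$ with $\|\sigma\|\le1$. The increments of this process are dominated by those of $\sum_\tau\sigma_\tau\operatorname{Re}\langle z_\tau,g_\tau\rangle$, so each term is at most $w$.

We have $\mathbb P(\|h_\tau\|>\sqrt l+t)\le e^{-t^2}=\mathbb P(|\gamma_\tau|>t)$. Hence (10) gives $\mathbb E\sup_z\||z|h\|\le\sqrt l+4w$. Taking $y$ in the unit ball in (9) now gives $\mathbb E\sup_z\|\Gamma z\|\le C(\sqrt l+w)$. The same estimates hold for $Z'$.

We may assume that $Z$ is closed under multiplication by $\sqrt{-1}$, so it suffices to bound real parts. Apply (9) first to $\Gamma$ with $y=\Gamma'z'$, and then to $\Gamma'$ with $y=|z|h$. This gives

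$$\mathbb E\sup\operatorname{Re}\langle\Gamma z,\Gamma'z'\rangle\le Cw(\sqrt l+w)+C\,\mathbb E\sup\operatorname{Re}\langle|z'|h',|z|h\rangle .$$

Finally, $\langle h'_\tau,h_\tau\rangle=\|h'_\tau\|\gamma_\tau$, where the $\gamma_\tau$ are independent standard complex Gaussians that are independent of $h'$. By Cauchy–Schwarz and (10), the last expectation is at most $4w(\sqrt l+4w)$. ∎

Let $T$ be as in Theorem 3. Let $T_0\subset T$ consist of the scenes with a single point scatterer in each occupied cell, and put $w=w(z(T_0))$.

**Proposition 1.** *For random $\phi$ and $0<\epsilon\le1/2$,*

$$\mathbb E\sup_{x\in T}\Big|\|Yx\|^2-\|Ax\|^2\Big|\le C\epsilon+C\log(1/\epsilon)\Big(\frac w{\sqrt l}+\frac{w^2}l\Big).$$

*Proof.* We first smooth the band edges. Let $r=\lceil\epsilon k\rceil$ and

$$\theta^+=r^{-1}1_{(-r,0]}*1_{[0,k+r-1)},\qquad\theta^-=r^{-1}1_{(-r,0]}*1_{[r-1,k)} .$$

These sequences are supported in $(-k,2k)$. They satisfy $\theta^-\le1_{[0,k)}\le\theta^+$ and $\sum_i\theta_i^\pm=k\pm(r-1)$.

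For $\theta=\theta^\pm$, put $\hat\theta_\nu=K^{-1}\sum_i\theta_i\,\mathrm e(-\nu i/K)$. Then $|\hat\theta_0|\le1$, and $|\hat\theta_\nu|\le C\min(|\nu|^{-1},\epsilon^{-1}\nu^{-2})$ for $0<|\nu|\le K/2$. Hence $\sum_\nu|\hat\theta_\nu|\le C\log(1/\epsilon)$.

By (6), $\|A_ix\|\le C$ on $T$. So, at an additive cost of $C\epsilon$, it suffices to bound for each $\theta=\theta^\pm$

$$\mathbb E\sup_{x\in T}\Big|\frac1k\sum_i\theta_i\big(\|\phi A_ix\|^2-\|A_ix\|^2\big)\Big|.$$

By decoupling, this is at most

$$\frac Cl\,\mathbb E\sup_{x,x'\in T}\Big|\frac1K\sum_i\theta_i\langle GA_ix,G'A_ix'\rangle\Big|.\tag{11}$$

The absolute value in (11) is separately convex in $x,x',G,G'$. Every $x\in T$ is an average of scenes in $T_0$: in each occupied cell, draw a point from the normalized measure $|x|$, and give it the cell's mass and the phase of $x$ at that point. We may therefore replace $T$ by $T_0$.

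A sign or a real Gaussian is a constant multiple of a conditional expectation of a complex Gaussian. By Jensen's inequality we may thus take $G,G'$ to be standard complex Gaussian, at the cost of a constant.

By (7), the expression inside the absolute value equals

$$\sum_\nu\hat\theta_\nu\sum_\tau\big\langle G\hat U_\tau z_\tau(x),\,G'\hat U_{\tau+\nu}z_{\tau+\nu}(x')\big\rangle .$$

By (8), the block row $U=[\hat U_\tau]_\tau$ has norm at most an absolute constant $C_0$. The block row $C_0[\Gamma_\tau]_\tau$ has the law of $GU+G''(C_0^2I-U^*U)^{1/2}$, with $G''$ an independent standard complex Gaussian matrix. Jensen's inequality therefore lets us replace all the $G\hat U_\tau$ by the *independent* matrices $C_0\Gamma_\tau$, and likewise for $G'$.

A cyclic shift of the blocks preserves norm and width. For each $\nu$ we apply Lemma 1, rescaled by the constant in (8), and then we sum over $\nu$. ∎

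## V. The width of a class of scenes

The next lemma reduces the width to the supremum of a *linear* subgaussian process. Its backward induction is in the spirit of sequential complexities in online learning [10].

**Lemma 2.** *Let $Z\subset H^J$ be a finite subset of the unit ball, and suppose that $\|z_\tau\|^2\le D/J$ for all $z\in Z$ and all $\tau$, where $D\ge1$. There is a random $X\in H^J$ such that*

$$\mathbb E\exp\operatorname{Re}\langle u,X\rangle\le\exp\Big(\tfrac14\max_\tau\|u_\tau\|^2\Big)\quad\text{for all }u\in H^J,\tag{12}$$

$$w(Z)\le4\,\mathbb E\max_{z\in Z}\operatorname{Re}\langle z,X\rangle+C\log^{3/2}(2D).\tag{13}$$

*Proof.* Let $a_*=\lceil\log_2(4J)\rceil$. Let $\mathcal N$ be the set of $\sigma\in\mathbb R^J$ with $\|\sigma\|\le1$ whose nonzero entries have the form $\pm2^{-a/2}$, $0\le a\le a_*$. We say that such an entry has *level* $a$.

Round the entries of a unit vector toward zero to obtain an element of $\mathcal N$. The entries rounded to zero carry squared mass at most $1/4$. It follows that $\|\xi\|\le2\max_{\sigma\in\mathcal N}\langle\sigma,\xi\rangle$ for all $\xi\in\mathbb R^J$. Separating real and imaginary parts, we get

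$$w(Z)\le4\,\mathbb E\max_{\sigma\in\mathcal N}V_{a_*}(\sigma),\qquad V_{a_*}(\sigma)=\max_{z\in Z}\sum_\tau\sigma_\tau\operatorname{Re}\langle z_\tau,g_\tau\rangle .$$

Let $\mathcal N_a$ consist of the vectors in $\mathcal N$ with all levels at most $a$, and let $\mathcal N_{-1}=\{0\}$. For $\pi\in\mathcal N_{a-1}$ define

$$V_{a-1}(\pi)=\max_{\pi'}\mathbb E_aV_a(\pi').\tag{14}$$

Here $\pi'\in\mathcal N_a$ ranges over the vectors obtained by adding entries of level $a$ to $\pi$, possibly none. The expectation $\mathbb E_a$ integrates the $g_\tau$ at the added coordinates.

By backward induction, $V_a(\pi)$ depends only on the $g_\tau$ with $\pi_\tau\ne0$. As a function of the variables at level $b\le a$, it is Lipschitz with constant

$$\ell_b=\min\big(2^{-b/2},\sqrt{D/J}\big).$$

This holds for $V_{a_*}$ by Cauchy–Schwarz, and maxima and expectations preserve it.

Gaussian concentration now shows that $\Delta_a(\pi)=V_a(\pi)-\mathbb E_aV_a(\pi)$ is centered and subgaussian with parameter $C\ell_a$. Telescoping (14) along the truncations of any $\sigma\in\mathcal N$ gives

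$$V_{a_*}(\sigma)\le V_{-1}(0)+\sum_a\max_{\pi\in\mathcal N_a}\Delta_a(\pi).$$

There are at most $2^b$ entries at level $b$, so they can be chosen in at most $(8eJ/2^b)^{2^b}$ ways. Hence $\log|\mathcal N_a|\le C2^a\log(8eJ/2^a)$. Writing $n=a_*-a$, we obtain

$$\sum_a\mathbb E\max_\pi\Delta_a(\pi)\le C\sum_{n\ge0}\min(1,8D2^{-n})^{1/2}\sqrt{n+1}\le C\log^{3/2}(2D).$$

It remains to identify the number $V_{-1}(0)$. Construct $\sigma^*$ one level at a time. At each level, choose a maximizer in (14) using the variables already revealed, and then reveal the $g_\tau$ at the added coordinates. These are fresh Gaussian variables, so $V_{-1}(0)=\mathbb E\,V_{a_*}(\sigma^*)$. Taking $X=(\sigma^*_\tau g_\tau)_\tau$ proves (13).

Given the earlier levels, the contribution of each level to $\operatorname{Re}\langle u,X\rangle$ is a centered Gaussian. The conditional variances sum to $\frac12\sum_\tau(\sigma_\tau^*)^2\|u_\tau\|^2\le\frac12\max_\tau\|u_\tau\|^2$. The exponential martingale gives (12). ∎

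The imaging geometry enters through the following estimates.

**Lemma 3.** *For $p\in Q_q$ and $\alpha\in\{0,1\}^2$,*

$$\|\partial_p^\alpha z_\tau(\delta_p)\|\le Ck_q^{-1/2},\qquad\|z_\tau(\delta_p)\|\le C\,\frac{1+\beta|q|}{|\tau|}\quad(\tau\ne0).$$

*Proof.* The vectors $\partial_p^\alpha R_j\delta_p$ have bounded norm. Two of them are orthogonal unless $|\omega_j-\omega_{j'}||p|\le1$. Since $|\omega_j-\omega_{j'}|\ge\beta|j-j'|/(ek)$, each $j$ has at most

$$\min\big(k,\,1+2ek/(\beta|p|)\big)\le Ck/k_q$$

such partners $j'$. Expanding the squared norm gives the first bound.

The sequence $j\mapsto R_j\delta_p$ has total variation at most $C\beta|p|$ in $H$. The partial sums of $\mathrm e(-\tau j/K)$ are bounded by $K/(2|\tau|)$. Summation by parts gives the second bound. ∎

**Proof of Theorem 3.** By Proposition 1, applied with a small multiple of $\epsilon$, it suffices to prove

$$w^2\le C\big(\Lambda+\log^3(2s)+\log(2\mu)\big).\tag{15}$$

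*The linear process.* Suppose $X$ satisfies (12), extended by zero if it is defined on only some of the blocks. Put $F(p)=\langle z(\delta_p),X\rangle$ and $F_q=\sup_{Q_q}|F|$. The fundamental theorem of calculus in each variable gives

$$F_q\le\sum_{\alpha\in\{0,1\}^2}\int_{Q_q}|\partial^\alpha F|.$$

By (12) and Lemma 3, each integrand has subgaussian norm at most $Ck_q^{-1/2}$. Thus $\mathbb P(F_q^2>C_1t)\le2e^{-k_qt}$ for an absolute constant $C_1$. If $x\in T_0$ occupies $S$, then

$$|\langle z(x),X\rangle|^2\le\sum_{q\in S}F_q^2\le C_1\Lambda+\sum_q(F_q^2-C_1\lambda_q)_+ .$$

The last sum has expectation at most $2C_1\sum_qk_q^{-1}e^{-k_q\lambda_q}$. Therefore

$$\mathbb E\sup_{x\in T_0}|\langle z(x),X\rangle|\le C\sqrt\Lambda.\tag{16}$$

Call a cell *outer* if $k_q=k$, and *inner* otherwise. Split $z(x)$ into three parts:

1. the contribution of the outer cells;
2. the contribution of the inner cells to the blocks $|\tau|\le s^8$;
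3. the contribution of the inner cells to the blocks $|\tau|>s^8$.

The class $T_0$ is closed under deleting scatterers, and width is subadditive. We may therefore treat the parts separately.

*The first two parts.* For the first part, Lemma 3 and Cauchy–Schwarz give $\|z_\tau\|^2\le Cs/k$. After a constant rescaling, Lemma 2 applies with $J=K$ and $D=Cs$. For the second part it applies with $D=J\le2s^8+1$. By (16), both widths are at most $C(\sqrt\Lambda+\log^{3/2}(2s))$.

*The third part.* Write $\|z\|_\infty=\max_\tau\|z_\tau\|$. In an inner cell $k_q=1+\beta|q|$, so Lemma 3 gives

$$\|z_\tau(\delta_p)\|\le C\min(k_q^{-1/2},\,k_q/|\tau|)\le C|\tau|^{-1/3}.$$

Hence the third part has $\|z\|_\infty\le Cs^{1/2-8/3}\le Cs^{-2}$.

We cover these vectors in $\|\cdot\|_\infty$ at a radius $0<u\le Cs^{-2}$. Deleting all scatterers with $k_q>C's/u^2$ changes $z$ by at most $u/2$, if $C'$ is large enough. The remaining scatterers satisfy

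$$|q|\le\min\big(M,\,C's/(\beta u^2)\big)\le C\mu s/u^2 .$$

The map $p\mapsto z_\tau(\delta_p)$ is bounded and $C$-Lipschitz. Rounding positions and amplitudes to multiples of $cu/s$ therefore costs at most another $u/2$. This shows that $\log N(u)\le Cs\log(C\mu s/u)$.

Now consider the process

$$\Xi(z)=\sum_\tau\big(|\langle z_\tau,g_\tau\rangle|^2-\|z_\tau\|^2\big).$$

The increment $\Xi(z)-\Xi(z')$ is a sum of independent centered variables with $\psi_1$ norms at most $C\|z_\tau-z'_\tau\|\|z_\tau+z'_\tau\|$. By Bernstein's inequality and (8), its $\psi_1$ norm is at most $C\|z-z'\|_\infty$. Since $\Xi(0)=0$, Dudley's bound gives

$$\mathbb E\sup|\Xi|\le C\int_0^{Cs^{-2}}s\log(C\mu s/u)\,du\le C\log(2\mu).$$

The squared width of the third part is thus at most $C\log(2\mu)$. This proves (15). ∎

**Proof of Theorem 1.** Use the constant weight

$$\lambda=\frac1k\log\frac{em}s+\lambda_0,\qquad\lambda_0=\begin{cases}\log(e\mu^2/s),&s\le\mu^2,\\ \mu/\sqrt s,&s>\mu^2.\end{cases}$$

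The outer cells contribute at most $mk^{-1}e^{-k\lambda}\le s/k$ to $\sum_qk_q^{-1}e^{-k_q\lambda}$. At most $8n$ cells have $|q|=n\ge1$, so the inner cells contribute at most

$$\sum_q\frac{e^{-\lambda_0(1+\beta|q|)}}{1+\beta|q|}\le e^{-\lambda_0}\min\Big(m,\,1+\frac8{\lambda_0\beta^2}\Big)\le9s\lambda_0 .$$

For the last step, if $s\le\mu^2$ then $\lambda_0\ge1$ and the minimum is at most $9\mu^2$. If $s>\mu^2$, then $\mu=1/\beta$ and the minimum is at most $1+8\mu\sqrt s$.

Theorem 3 therefore applies with $\Lambda=9s\lambda\le CL$. Bernoulli's inequality gives $L\ge\sqrt s\log(1+\mu)$, which absorbs $\log^3(2s)+\log(2\mu)$ up to a constant. ∎

## VI. Recovery by convex programming

We use the argument of Candès, Romberg and Tao [11], in the weighted form of Rauhut and Ward [12].

**Proof of Corollary 1.** Write $\lambda(S)=\sum_{p\in S}\lambda_p$ and $\|u\|_{1,\lambda}=\sum_p\sqrt{\lambda_p}|u_p|$.

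In case (i), take $\lambda$ and $\Lambda$ from the proof of Theorem 1, and let $S$ be any set of at most $s$ grid points. The value of the constant weight does not affect $x^\sharp$.

In case (ii), let $S$ be the support of $x$. Since $k\ge\beta M$, we have $k_p\ge\beta(1+|p|)/2$. Summing over dyadic shells gives $\lambda(S)\le\Lambda:=Cb\beta^{-1}\log^2M$. Also $\sum_qk_q^{-1}e^{-k_q\lambda_q}\le\sum_q(2+|q|)^{-3}\le\Lambda$.

In both cases $\lambda(S)\le\Lambda$ and $\max_p\lambda_p\le\Lambda$. Let $B\ge1$ be an absolute constant, chosen below. Apply Theorem 3 with budget $(B+2)\Lambda$. The corresponding cardinality bound is $9(B+2)s$ in case (i) and $m$ in case (ii). By (3) and (6), with probability at least $0.9$,

$$\|u\|/10\le\|Yu\|\le C_2\|u\|$$

for all grid scenes $u$ whose support has weight at most $(B+2)\Lambda$. Here $C_2$ does not depend on $B$.

Put $u=x^\sharp-x$. Minimality gives

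$$\|u_{S^c}\|_{1,\lambda}\le\sqrt\Lambda\,\|u_S\|+2\|x_{S^c}\|_{1,\lambda}.$$

Order $P\setminus S$ by decreasing $|u_p|/\sqrt{\lambda_p}$. Divide it into consecutive groups $S_1,S_2,\dots$ of weight between $B\Lambda$ and $(B+1)\Lambda$, allowing the last to be lighter. For $p\in S_{j+1}$ we have $|u_p|/\sqrt{\lambda_p}\le\|u_{S_j}\|_{1,\lambda}/(B\Lambda)$. Therefore

$$t:=\sum_{j\ge2}\|u_{S_j}\|\le\sqrt{2/B}\,\big(\|u_S\|+2\Lambda^{-1/2}\|x_{S^c}\|_{1,\lambda}\big).$$

Since $\|Yu\|\le2\delta$, we also have $\|u_{S\cup S_1}\|\le20\delta+10C_2t$. Choose $B$ so that $10C_2\sqrt{2/B}\le1/2$. Then

$$\|u\|\le C\delta+C\Lambda^{-1/2}\|x_{S^c}\|_{1,\lambda},$$

which gives both claims. ∎

## VII. A lower bound for all aperture codes

We first show that bounded gain limits how quickly a beam can vary across the band. We then apply a volume argument of the kind used in compressed sensing [3].

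**Proof of Theorem 2.** Let $\phi_d$ be the columns of $\phi$, and let

$$W(u)=\frac1M\sum_d\phi_d\,\mathrm e(-d\cdot u)\in\mathbb C^l$$

be the vector of beam patterns. Then $Y\delta_p=k^{-1/2}(W(\omega_ip))_i$.

*Growth of the patterns.* Put $B=\sup_{u\in\mathbb R^2}\|W(u)\|/(1+\beta|u|)$. Since $W$ is $M$-periodic, $B$ is finite and equals the supremum over $\Omega$.

Choose $\chi$ with $\hat\chi$ smooth, compactly supported and equal to one on $[-\frac12,\frac12]^2$. Then $W=W*\chi$. On $\mathbb C^2$, both $\chi$ and $\nabla\chi$ are bounded by $C(1+|\zeta|)^{-4}e^{C|\operatorname{Im}\zeta|}$. It follows that

$$\|W(\zeta)\|+\|\nabla W(\zeta)\|\le CB\,(1+\beta|\operatorname{Re}\zeta|)\,e^{C|\operatorname{Im}\zeta|}.\tag{17}$$

Fix $p\in\Omega$, and let $\theta=c_0/(1+\beta|p|)$ with $0<c_0<1$. By (a), some $i<\theta k$ has $\|W(\omega_ip)\|^2\le\kappa^2/\theta$. For this $i$ we have $|\omega_ip-p|\le c_0$. The gradient bound in (17) then gives

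$$\frac{\|W(p)\|}{1+\beta|p|}\le\frac\kappa{\sqrt{c_0}}+Cc_0B.$$

Taking the supremum over $p$, with $c_0$ a small constant, proves that $B\le C\kappa$.

*Dimension of the data near broadside.* Fix an integer $a$ with $\sqrt s\le a\le M/2$. For $|p|\le a$, (17) bounds the entire function $t\mapsto W((1-t)p)$ by $C\kappa e^{C\beta a}$ on the disc $|t|\le2\beta$. By Cauchy's estimates, its first $n$ Taylor terms approximate it on $[0,\beta]$ to within $C\kappa e^{C\beta a}2^{-n}$.

Take $n=\lceil C(1+\beta a)\log(2\kappa)\rceil$, and note that $1-\omega_i\in[0,\beta]$. Samples of $\mathbb C^l$-valued polynomials of degree less than $n$ at the points $1-\omega_i$ form a subspace $\mathcal V\subset\mathbb C^{lk}$ such that

$$\dim\mathcal V\le l\min(k,n),\qquad\operatorname{dist}(Y\delta_p,\mathcal V)\le\frac1{16\kappa}\quad(|p|\le a).$$

*Counting scenes.* Let $s'=\lfloor s/2\rfloor$ and $b=\lfloor a^2/s'\rfloor\ge2$. Among the $a^2$ grid points in $[-a,a)^2$, choose $s'$ disjoint groups of $b$ points. Form a random scene $x$ by placing one scatterer uniformly in each group, with amplitude $\pm1/\sqrt{s'}$. All positions and signs are independent.

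The random signs give $\mathbb E\|Yx\|^2\le\kappa^2$ and $\mathbb E\operatorname{dist}(Yx,\mathcal V)^2\le(16\kappa)^{-2}$. Hence, with probability at least $1/2$, $x$ is *good*, meaning that

$$\|Yx\|\le2\kappa,\qquad\operatorname{dist}(Yx,\mathcal V)\le\frac1{8\kappa}.$$

Partition the ball of radius $2\kappa$ in $\mathcal V$ into at most $(C\kappa^2)^{2\dim\mathcal V}$ sets of diameter at most $1/(4\kappa)$. Suppose the data of two good scenes $x,x'$ project into the same set. Then $\|Y(x-x')\|\le1/(2\kappa)$, and (b) gives $\|x-x'\|\le1/2$.

Each group in which the two scenes differ contributes at least $2/s'$ to $\|x-x'\|^2$. They therefore agree in at least $7s'/8$ groups. The probability of agreeing this often with a fixed scene is at most $2^{s'}(2b)^{-7s'/8}\le(2b)^{-3s'/8}$. Consequently

$$\tfrac12\le(C\kappa^2)^{2l\min(k,n)}(2b)^{-3s'/8}.$$

Since $b\ge a^2/s$ and $s'\ge s/3$, taking logarithms yields

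$$l\log^2(2\kappa)\ge c\,\frac{s\log(1+a^2/s)}{\min(k,\,1+\beta a)}.\tag{18}$$

Taking $a=M/2$ in (18) gives the first term of $L$, up to a constant. For the second term, take $a=\max(\lceil\sqrt s\rceil,\lfloor\mu/2\rfloor)$.

- If $\mu\le\sqrt s$, then $\mu=1/\beta$ and $1+\beta a\le3\sqrt s/\mu$. The right side of (18) is at least $c\mu\sqrt s\ge cs\log(1+\mu/\sqrt s)$.
- If $\mu>\sqrt s$, then $\beta a\le2$ and $a\ge\max(\sqrt s,\mu/4)$. The right side is again at least $cs\log(1+\mu/\sqrt s)$.

Adding the bounds for the two terms proves the theorem. ∎

## References

[1] R. S. Srinivasa, M. A. Davenport, and J. Romberg, "Sketching with structured matrices for array imaging," extended abstract.

[2] R. S. Srinivasa, M. A. Davenport, and J. Romberg, "Trading beams for bandwidth: Imaging with randomized beamforming," *arXiv:1902.00075*, 2019.

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

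[4] Z. Zhou and W. Dai, "Wideband large-array processing and sparse design for angle imaging," *arXiv:2608.13005*, 2026.

[5] A. Eftekhari, H. L. Yap, C. Rozell, and M. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, vol. 38, no. 1, pp. 1–31, 2015.

[6] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, no. 11, pp. 1877–1904, 2014.

[7] H. Montgomery and R. Vaughan, "Hilbert's inequality," *J. London Math. Soc. (2)*, vol. 8, pp. 73–82, 1974.

[8] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[9] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi, "A novel Gaussian min-max theorem and its applications," *arXiv preprint*, 2024.

[10] A. Rakhlin, K. Sridharan, and A. Tewari, "Online learning via sequential complexities," *J. Mach. Learn. Res.*, vol. 16, pp. 155–186, 2015.

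[11] E. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, no. 8, pp. 1207–1223, 2006.

[12] H. Rauhut and R. Ward, "Interpolation via weighted $\ell_1$ minimization," *Appl. Comput. Harmon. Anal.*, vol. 40, no. 2, pp. 321–351, 2016.
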